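# How fast does a one-phase interior point method detect infeasibility?

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-phase interior point method of Hinder and Ye declares a nonlinear program locally infeasible once its multipliers have grown large enough. It has no device for speeding this up. We show that it nevertheless reaches an $\epsilon$-certificate of infeasibility in $\Theta(\log\log(1/\epsilon))$ iterations on bounded runs, under strict complementarity and a weak second-order condition. Unlike earlier analyses of rapid infeasibility detection, ours allows dependent gradients, non-unique multipliers and non-isolated points of least violation. For any smooth objective, the two conditions are automatic if the constraints are linear. They hold for almost every shift vector if the constraints are convex quadratic. The same proof gives the same rate on feasible problems.

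The speed comes from using different primal and dual step sizes: with a common step size, convex constraints force $\Omega(\log(1/\epsilon))$ iterations. It also depends on the set of least violation being flat. On a two-variable problem where this set is a parabola, the method needs $\epsilon^{-1/2+o(1)}$ iterations or more.

## 1 Introduction

We study the possibly infeasible problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad a(x)\le 0, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$ are smooth and need not be convex. Building on Lustig's method for linear programming [9], Hinder and Ye [8] proposed an interior point method (IPM) that maintains $a(x)+s=\mu w$. Here $s$ is a slack, $w\ge0$ is a fixed vector and $\mu$ is the barrier parameter. If (1) is infeasible, then $\mu$ stalls at a level $\bar\mu>0$, the multipliers diverge, and their direction becomes a certificate. Hinder and Ye prove finite termination and report good results on infeasible problems. We ask how quickly $\mu$ approaches $\bar\mu$.

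Byrd, Curtis and Nocedal [3] posed the goal of a single algorithm that converges rapidly whether or not the problem is feasible, and analyzed a penalty SQP method with this aim. Burke, Curtis and Wang [2] added global convergence guarantees. Interior methods with rapid detection were given by Armand and Tran [1] and by Dai, Liu and Sun [4]. Each of these methods puts an explicit weight on the objective and has a rule that drives the weight to zero superlinearly. Their local analyses assume nondegeneracy and second-order sufficiency for the problem of minimizing the violation, so the limit is isolated. This is restrictive: it fails as soon as one variable appears in no violated or active constraint.

For linear programs, one can get a quadratic rate by applying the method of [16] to the homogeneous embedding [17]. Todd [12] showed that infeasible-start IPMs, after their diverging multipliers are rescaled, implicitly solve a problem whose solutions are certificates. We use a rescaling in the same spirit.

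The one-phase method has no objective weight and no embedding, and it does not know $\bar\mu$. A Newton step for $s_iy_i=\mu$ that keeps $s_i$ positive increases $y_i$ by only a bounded factor, so one would expect a linear rate. Our main contribution is to show that the rate is quadratic, and to identify what this depends on.

1. Each aggressive step squares $\mu-\bar\mu$, up to constants, and boundedly many stabilization steps separate two aggressive steps (Theorem 1). No constraint qualification is needed, and the limit need not be isolated.
2. On infeasible problems the regularity hypotheses are automatic for linear constraints. They hold for almost every $w$ for a class of convex constraints that includes quadratics (Corollary 1).
3. If the dual step size is at most a constant times the primal one, the rate is at best linear for all convex constraints (Proposition 2).
4. If the set of least violation is curved, the iteration count can be polynomial in $1/\epsilon$, even with a unique, strictly complementary multiplier (Theorem 2).

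Theorem 1 also covers $\bar\mu=0$. Fast convergence to degenerate KKT points is already known for other methods [13, 14, 15]. We include this case to show that one algorithm has one rate for both outcomes.

Section 2 states the algorithm. Section 3 establishes its rate, and Section 4 gives the lower bounds. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $S=\operatorname{diag}(s)$, $Y=\operatorname{diag}(y)$, and $A=\nabla a(x)$ for the Jacobian. An index set used as a subscript selects rows. Derivatives of Lagrangians are taken in $x$.

## 2 The one-phase algorithm

We recall Algorithm 1 of [8]. Its parameters are $\beta_1,\beta_4\in(0,1)$ and $0<\beta_2<\beta_3<1$. Every iterate, including the first, satisfies
$$
\mu,s,y>0,\qquad a(x)+s=\mu w,\qquad s_iy_i/\mu\in[\beta_2,1/\beta_2]\quad\forall i. \tag{2}
$$
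The Lagrangian, the shifted barrier and the merit function are
$$
\begin{aligned}
\mathcal L_\mu(x,y)&=f(x)+(y-\beta_1\mu e)^Ta(x),\\
\psi_\mu(x)&=f(x)-\mu\textstyle\sum_i\big(\beta_1a_i(x)+\log(\mu w_i-a_i(x))\big),\\
\phi_\mu(x,s,y)&=\psi_\mu(x)+\mu\zeta^3,\qquad \zeta:=\|Sy/\mu-e\|_\infty .
\end{aligned}
$$
We abbreviate $r=\nabla\mathcal L_\mu(x,y)$ and $\mathcal M=\nabla^2\mathcal L_\mu(x,y)+A^TYS^{-1}A$.

### 2.1 Directions and updates

Given $\gamma\in[0,1]$ and $\delta\ge0$, the direction solves
$$
\begin{aligned}
(\nabla^2\mathcal L_\mu(x,y)+\delta I)d_x+A^Td_y&=-\nabla\mathcal L_{\gamma\mu}(x,y),\\
Ad_x+d_s&=-(1-\gamma)\mu w,\\
Sd_y+Yd_s&=\gamma\mu e-Sy .
\end{aligned} \tag{3}
$$
For $\gamma=1$, elimination gives $(\mathcal M+\delta I)d_x=-\nabla\psi_\mu(x)$. Step sizes $\alpha_P,\alpha_D\in[0,1]$ produce the point
$$
\mu^+=(1-(1-\gamma)\alpha_P)\mu,\quad x^+=x+\alpha_Pd_x,\quad s^+=\mu^+w-a(x^+),\quad y^+=y+\alpha_Dd_y. \tag{4}
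$$

### 2.2 Termination criterion

The infeasibility test with tolerance $\epsilon$ is
$$
a(x)^Ty>0,\qquad \Gamma_{\rm far}:=\frac{\|A^Ty\|_1}{a(x)^Ty}\le\epsilon,\qquad \Gamma_{\rm inf}:=\frac{\|A^Ty\|_1+s^Ty}{\|y\|_1}\le\epsilon. \tag{5}
$$
Let $\sigma(y)=100/\max\{100,\|y\|_\infty\}$. The optimality test requires $\sigma(y)\|\nabla\mathcal L_0(x,y)\|_\infty$, $\sigma(y)\|Sy\|_\infty$ and $\|a(x)+s\|_\infty$ to be at most $\epsilon$.

### 2.3 The algorithm

An iterate is *aggressive* if
$$
\sigma(y)\|r\|_\infty\le\mu, \tag{6a}
$$
$$
\|r\|_1\le\|\nabla f(x)-\beta_1\mu A^Te\|_1+s^Ty, \tag{6b}
$$
$$
s_iy_i/\mu\in[\beta_3,1/\beta_3]\quad\forall i. \tag{6c}
$$

**Algorithm 1.** At each iterate set $\delta=\delta_{\min}:=\max\{0,\mu-2\lambda_{\min}(\mathcal M)\}$ and take one of two steps.

- *Aggressive step, if (6) holds.* Set $\gamma=0$. Take the largest $\alpha_P\le1-\min\{1/2,\mu\}$ for which some $\alpha_D$ makes the new point satisfy (2), and then the largest such $\alpha_D$. Accept the step if
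$$
\alpha_P\ge\theta:=\min\Big\{\frac12,\ \frac{\beta_3-\beta_2}{2\beta_3\mu}\min_{i:w_i>0}\frac{s_i}{w_i}\Big\}. \tag{7}
$$
Otherwise use any larger $\delta$ for which the step is accepted.
- *Stabilization step, if (6) fails.* Set $\gamma=1$. Take the largest $\alpha=\alpha_P=\alpha_D$ for which the new point satisfies (2) and
$$
\phi_\mu(x^+,s^+,y^+)\le\phi_\mu(x,s,y)+\alpha\beta_4\Big(\tfrac12\nabla\psi_\mu(x)^Td_x-\tfrac{\alpha\delta}{4}\|d_x\|^2-\mu\zeta^3\Big). \tag{8}
$$

This statement fixes two details of [8]. First, when $\delta_{\min}>0$, the source only asks that $\delta$ be large enough in an aggressive step. We try $\delta_{\min}$ first. Second, the source prints the cap on $\alpha_P$ as $\min\{1/2,\mu\}$, which can conflict with (7) when $\mu$ is small. The two caps agree for $\mu\ge1/2$, and all our results on infeasibility hold for infinite runs under either cap.

A large enough $\delta$ is always accepted. Indeed, $d_x\to0$ as $\delta\to\infty$. The choice $\alpha_P=\alpha_D=\theta$ then multiplies $s_iy_i/\mu$ by a factor tending to $1+\xi(\theta-\xi)/(1-\theta)$, where $\xi=\theta\mu w_i/s_i\le\frac12(1-\beta_2/\beta_3)$. This factor lies strictly between $\beta_2/\beta_3$ and $\beta_3/\beta_2$.

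## 3 Rate of convergence

A *run* is the infinite sequence that Algorithm 1 generates when it is never stopped.

**Assumption 1.** The functions $f$ and $a$ are $C^3$, and $a_i$ is convex whenever $w_i=0$.

**Assumption 2.** The points $x^k$ of the run are bounded.

The convexity clause covers the practice in [8] of leaving variable bounds unshifted. Assumption 2 excludes the third outcome of the method, divergence of $x^k$.

In a bounded run, every sequence of consecutive stabilization steps is finite [8, Section 3.2.2]; see also the end of Appendix A.4. So there are infinitely many aggressive steps, and each strictly reduces $\mu$. Define
$$
\bar\mu=\lim_k\mu^k,\qquad t=\mu-\bar\mu>0,
$$
and let $t_j$ be the value of $t$ after $j$ aggressive steps.

### 3.1 Regular limit points

By a *limit point* we mean an accumulation point $\bar x$ of $x$ along the aggressive iterates. Let $B=\{i:a_i(\bar x)=\bar\mu w_i\}$, and let $N$ be its complement.

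Suppose $\bar\mu>0$. Then $\theta\to0$ along the aggressive iterates, so $B$ contains an index with $w_i>0$. Along aggressive iterates converging to $\bar x$, conditions (2) and (6b) give
$$
y_N=O(1),\qquad y_i\to\infty\ \ (i\in B),\qquad A_B^Ty_B=O(1). \tag{9}
$$
Normalizing $y_B$ yields a nonzero $z\ge0$ with $\nabla a_B(\bar x)^Tz=0$.

To treat both outcomes together, put $\chi=1$ if $\bar\mu=0$ and $\chi=0$ if $\bar\mu>0$. Define
$$
\ell(x,z)=\chi f(x)+z^Ta_B(x),\qquad \Lambda=\{z\in\mathbb R^B:\ z>0,\ \nabla\ell(\bar x,z)=0\}.
$$
Let $V$ be the subspace of all $d$ such that $\chi f$ and $a_B$ are constant on every line with direction $d$.

**Definition 1.** The limit point $\bar x$ is *regular* if

1. $\Lambda\neq\emptyset$, and
2. $d^T\nabla^2\ell(\bar x,z)d>0$ for all $z\in\Lambda$ and all $d\notin V$ with $\nabla a_B(\bar x)d=0$.

The first condition is strict complementarity. The second is second-order sufficiency, with the directions in $V$ exempted. Nothing is assumed about the rank of $\nabla a_B$. When $\bar\mu>0$, nothing is assumed about $f$ or the inactive constraints beyond Assumption 1.

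Fix a regular $\bar x$ and let $P$ be the orthogonal projector onto $V^\perp$. With each iterate we associate
$$
u=P(x-\bar x),\qquad z=(t/\mu)\,y_B,\qquad g(z)=\nabla\ell(\bar x,z).
$$
Let $\mathbb Q_K$ be the set of iterates of the run that satisfy
$$
\frac tK\le s_i\le Kt\ \ (i\in B),\qquad s_i\ge\frac1K\ \ (i\in N),\qquad \|u\|\le K\sqrt t,\qquad\|g(z)\|\le t^{1/3}. \tag{10}
$$
In Lemmas 1–3, Assumptions 1 and 2 hold and $\bar x$ is regular.

### 3.2 Convergence of aggressive steps

Criterion (6) is loose when $\bar\mu>0$, since it allows a dual residual of order one. It still locates $u$ to within $O(t)$.

**Lemma 1.** *Consider a subsequence of aggressive iterates with $x\to\bar x$. If $\bar\mu=0$, assume that $y$ is bounded along it. Then for some $K$, these iterates eventually lie in $\mathbb Q_K$ and satisfy $\|u\|+\|g(z)\|\le Kt$.*

The source of the quadratic rate is visible for the single constraint $1\le0$ with $w=1$. There $s=t$, $d_s=-\mu$ and $y+d_y=(\mu/t)y$. The primal step must be shorter than $t/\mu$. A dual step of constant length, however, takes $y$ from order $1/t$ to order $1/t^2$, and this allows $s$ to fall to order $t^2$. The next lemma shows that the general case behaves in the same way.

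**Lemma 2.** *For every $K$ there are $K',\bar t>0$ with the following property. Suppose an aggressive iterate lies in $\mathbb Q_K$, with $\|u\|+\|g(z)\|\le Kt$ and $t\le\bar t$. Then its step is accepted with $\delta=\delta_{\min}$. The next iterate lies in $\mathbb Q_{K'}$ and satisfies*
$$
t^2/K'\le t^+\le K't^2,\qquad \|u^+\|\le K't^+ .
$$

The proofs are in Appendices A.2 and A.3.

### 3.3 Convergence of stabilization steps

An aggressive step may end on the boundary of the region (2). We therefore need the cost of restoring (6) to stay bounded as $t\to0$.

**Lemma 3.** *For every $K$ there are $K',\bar t>0$ with the following property. Suppose an iterate lies in $\mathbb Q_K$, with $\|u\|\le Kt$ and $t\le\bar t$. Then an aggressive iterate is reached after at most $K'$ stabilization steps, and all the iterates involved lie in $\mathbb Q_{K'}$.*

The proof is in Appendix A.4. After rescaling, the merit function has bounded range and the step sizes are bounded below, uniformly in $t$. A separate recurrence for $\|u\|/t$ controls the unscaled residual $r$.

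### 3.4 Main result

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and every limit point is regular. If $\bar\mu=0$, assume also that $y$ is bounded along the aggressive iterates. Then there is a constant $C$ such that*
$$
t_j^2/C\le t_{j+1}\le Ct_j^2\qquad\text{for all }j, \tag{11}
$$
*and at most $C$ stabilization steps occur in a row.*

*The infeasibility test (if $\bar\mu>0$) or the optimality test (if $\bar\mu=0$) is first met after $\log_2\log(1/\epsilon)+O(1)$ aggressive steps, and after $\Theta(\log\log(1/\epsilon))$ iterations in total.*

*Proof.* Consider four quantities: $t_{j+1}/t_j^2$, its reciprocal, the number of iterates with $t=t_{j+1}$, and the largest value of $t/s_i$ among those iterates. Suppose one of them tends to infinity along a subsequence. Pass to a further subsequence on which the aggressive iterates with $t=t_j$ converge in $x$. Lemmas 1, 2 and 3, applied in turn, give a contradiction.

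This proves (11) and the bound on stabilization steps. It also shows that $\min_is_i\ge ct$ at every iterate, for some $c>0$. Since $t_j\to0$, (11) implies that $2^{-j}\log(1/t_j)$ has a positive limit.

Let $\bar\mu>0$. The same subsequence argument, using Lemma 1 and $w_B\ne0$, gives $w^Ty\ge c/t$ at aggressive iterates. At these iterates $A^Ty$ and $s^Ty$ are bounded, and $a(x)^Ty=\mu w^Ty-s^Ty$. So $a(x)^Ty$ is eventually positive, and $\Gamma_{\rm far}$ and $\Gamma_{\rm inf}$ are $O(t)$. Conversely, $\Gamma_{\rm inf}\ge\min_is_i\ge ct$ at every iterate. The iteration counts follow.

Let $\bar\mu=0$. The bound $s_i\ge c\mu$ shows that $y$ is bounded on the whole run. By (2) and (6a), the three optimality residuals are $O(\mu)$ at aggressive iterates. The second residual is at least a constant times $\mu$ at every iterate. The counts follow again. ∎

Sufficient conditions for $y$ to be bounded when $\bar\mu=0$ are given in [6].

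### 3.5 When regularity is automatic

The vector $w$ belongs to the algorithm, so perturbing it does not change problem (1). On infeasible problems, a generic $w$ removes the need to assume strict complementarity. For an index set $J$, let $V_J$ be the subspace of directions along which $a_J$ is constant.

**Proposition 1.** *Let $a$ be $C^\infty$. There is a set $E$ of measure zero, depending only on $a$, such that the following holds for all $w>0$ outside $E$. Let Assumptions 1 and 2 hold, let $\bar\mu>0$, and let $\bar x$ be a limit point. Suppose a nonempty $J\subseteq B$ and a positive $z\in\mathbb R^J$ satisfy*
$$
\nabla a_J(\bar x)^Tz=0,\qquad \sum_{i\in J}z_i\,d^T\nabla^2a_i(\bar x)d>0\quad\forall d\in\ker\nabla a_J(\bar x)\setminus V_J. \tag{12}
$$
*Then $J=B$ and $\bar x$ is regular.*

The proof, in Appendix A.5, uses Sard's theorem in the manner of Spingarn and Rockafellar [11].

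**Corollary 1.** *Let (1) be infeasible and let $f$ be any $C^3$ function. Every bounded run meets (5) after $\Theta(\log\log(1/\epsilon))$ iterations in each of the following cases.*

1. *The map $a$ is affine, and $w\ge0$ is arbitrary.*
2. *Each $a_i$ is convex and $C^\infty$, the kernel of $\nabla^2a_i(x)$ does not depend on $x$, and $w>0$ lies outside a set of measure zero. This includes convex quadratic and log-sum-exp constraints.*

*Proof.* We have $\bar\mu>0$, because otherwise a limit point would be feasible. By Theorem 1 it suffices to check regularity.

In case 1, (9) shows that projecting $y_B$ onto $\ker A_B^T$ changes it by $O(1)$. The projection is therefore eventually positive, so $\Lambda\neq\emptyset$. Also $V=\ker A_B$, so the second-order condition is vacuous.

In case 2, take the vector $z$ found after (9) and let $J$ be its support. Suppose $\nabla a_J(\bar x)d=0$ and the sum in (12) is not positive. By convexity, $\nabla^2a_i(\bar x)d=0$ for all $i\in J$, and hence $\nabla^2a_i(x)d=0$ for all $x$. Then $\nabla a_J(x)d=0$ for all $x$, that is, $d\in V_J$. Thus (12) holds and Proposition 1 applies. ∎

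## 4 Lower bounds

### 4.1 Coupled step sizes

In the infeasible case, the steps of Lemma 2 have $\alpha_D/\alpha_P$ of order $1/t$. An unbounded ratio is necessary, however the other parameters are chosen.

**Proposition 2.** *Let every $a_i$ be convex. Consider iterates that satisfy (2), have $\mu^k\ge\bar\mu>0$, and are generated by (3)–(4) with any choices of $\gamma$ and $\delta$. If $\alpha_D\le\kappa\alpha_P$ at every step, then $\Gamma_{\rm inf}\ge c\,(\kappa+1/\beta_2)^{-k}$ at iterate $k$, for some $c>0$.*

*Proof.* Convexity gives $0<s^+\le s+\alpha_Pd_s$, so $-\alpha_Dd_{s,i}/s_i\le\kappa$. By the last equation of (3),
$$
\frac{y_i^+}{y_i}=1-\alpha_D+\alpha_D\frac{\gamma\mu}{s_iy_i}-\alpha_D\frac{d_{s,i}}{s_i}\le\frac1{\beta_2}+\kappa .
$$
Finally, $\Gamma_{\rm inf}\ge s^Ty/\|y\|_1\ge\beta_2\bar\mu/\|y\|_1$. ∎

### 4.2 Exceptional weights

The set of measure zero in Corollary 1 cannot be removed from the quadratic rate.

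**Proposition 3.** *Let $f=0$, $a(x)=(1+x^2,\,1-x)$ and $w=e$. Every run satisfies $t_{j+1}\ge ct_j$ for some $c>0$.*

The proof is in Appendix B.1.

### 4.3 A curved set of least violation

Definition 1 allows the points of least violation to fill out part of an affine subspace. One might expect a smooth manifold to serve equally well. Consider
$$
\min\ x_1^2\quad\text{s.t.}\quad 1+h(x)\le0,\quad 1-h(x)\le0,\qquad h(x)=x_2-x_1^2, \tag{13}
$$
with $w=e$. The maximum violation is $1+|h(x)|$, which grows linearly away from the parabola $h=0$. The multiplier is positive and unique up to scale. If $h(x)$ were replaced by $x_2$, Corollary 1 would apply.

**Theorem 2.** *Start Algorithm 1 on (13) at $x^0=(1/2,1/4)$, $\mu^0=1+t_0$ and $y^0=(\mu^0/t_0)e$, where $t_0>0$ is a sufficiently small constant. There are $c,C>0$ such that, for all small $\epsilon$, meeting (5) takes at least*
$$
\frac{c}{\sqrt\epsilon\,\log^C(1/\epsilon)}
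$$
*iterations. Along a sequence $\epsilon\to0$, it takes at least $c/(\epsilon\log^C(1/\epsilon))$ iterations.*

The proof is in Appendix B.2. The aggressive steps still square $t$, but the stabilization steps now try to reduce the objective along a curved strip of width $2t$. The nonlinear slack update makes them very short, as in the Maratos effect [10]. Since they use $\alpha_D=\alpha_P$, complementarity recovers just as slowly.

## 5 Conclusion and open directions

At regular limit points, the one-phase method converges quadratically in $\mu$, at bounded cost per squaring, whether or not the problem is feasible. It needs no penalty parameter for this, because the separate dual step size does the same work.

Our results are asymptotic, assume exact arithmetic, and concern the simple algorithm of [8]. The practical variant there adds a fraction-to-boundary rule and a different line search. Any rule that keeps $s^+$ above a fixed fraction of $s$ excludes the steps of Lemma 2, which suggests relaxing that fraction as $\|y\|$ grows. We have not determined whether a different stabilization step can recover the quadratic rate on all smooth manifolds of least violation.

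## A Proofs for Section 3

The letters $c,C$ and the symbol $O(\cdot)$ stand for positive constants that may change from line to line. They may depend on the run, on $\bar x$ and on $K$, but not on the iterate or the step sizes. We take $t$ below a threshold with the same dependence.

### A.1 Basic estimates

Fix $\bar z\in\Lambda$, and put $\bar A=\nabla a_B(\bar x)$ and $H(z)=\nabla^2\ell(\bar x,z)$. Both $g$ and $H$ are affine in $z$, and $g(z)=\bar A^T(z-\bar z)$. We can split the Lagrangian as
$$
\frac{\mathcal L_\mu(\cdot,y)}{\mu}=\frac{\ell(\cdot,z)}{t}+R(\cdot),\qquad R=\frac{1-\chi}{\mu}f+\frac{y_N^Ta_N}{\mu}-\beta_1e^Ta. \tag{14}
$$
If $s_N$ is bounded away from zero, then $y_N/\mu=O(1)$, so the derivatives of $R$ are $O(1)$.

The functions $\chi f$ and $a_B$, and their derivatives, take the same values at $x$ and at $\bar x+u$. Their gradients lie in $V^\perp$ and their Hessians vanish on $V$. Hence
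$$
s_B=tw_B-\bar Au+O(\|u\|^2),\qquad \nabla\ell(x,z)=g(z)+H(z)u+O\big((1+\|z\|)\|u\|^2\big). \tag{15}
$$

**Linear algebra.** Let $Z\subset\Lambda$ be compact. For all $z$ in a neighborhood of $Z$, and all $p$ and $\xi$,
$$
c\|Pp\|^2\le p^TH(z)p+C\|\bar Ap\|^2, \tag{16}
$$
$$
\|Pp\|\le C\big(\|\bar Ap\|+\|H(z)p+\bar A^T\xi\|\big). \tag{17}
$$
Inequality (16) is Finsler's lemma on $V^\perp$, made uniform by compactness. For (17), write $Pp=p_1+p_2$ with $p_1\in\operatorname{range}\bar A^T$ and $p_2\in\ker\bar A\cap V^\perp$. Then $\|p_1\|\le C\|\bar Ap\|$, and
$$
c\|p_2\|^2\le p_2^TH(z)p_2=p_2^T(H(z)p+\bar A^T\xi)-p_2^TH(z)p_1,
$$
which gives (17).

On $\mathbb Q_K$ we have $z\in[\beta_2/K,K/\beta_2]^B$ and $\|g(z)\|\le t^{1/3}$. For small $t$, the vector $z$ is therefore close to the intersection of this box with $\Lambda$. So (16) and (17) hold on $\mathbb Q_K$.

**Growth.** Expanding $\ell(\cdot,\bar z)$ about $\bar x$ gives
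$$
\chi(f(x)-f(\bar x))+\bar z^T(tw_B-s_B)=\tfrac12u^TH(\bar z)u+O(\|u\|^3). \tag{18}
$$
By (15) and (16), $u^TH(\bar z)u\ge c\|u\|^2-C(t^2+\|s_B\|^2+\|u\|^4)$. Also $\bar z^Ts_B\ge c\|s_B\|$ and $\|s_B\|\le C(t+\|u\|)$. Absorbing the higher-order terms, we find $\rho>0$ such that every iterate with $t,\|u\|\le\rho$ satisfies
$$
c(\|s_B\|+\|u\|^2)\le Ct+\chi(f(x)-f(\bar x)). \tag{19}
$$
The constants in (19) do not depend on $K$.

**Error bound.** The following estimate is of the type in [7]. On $\mathbb Q_K$, (15) gives $\bar Au=O(t)$ and $H(z)u+g(z)=\nabla\ell(x,z)+O(t)$. By (14), $\nabla\ell(x,z)=(t/\mu)r+O(t)$. So (17) with $p=u$ and $\xi=z-\bar z$ yields
$$
\|u\|+\|g(z)\|\le Ct(1+\|r\|/\mu). \tag{20}
$$

**Coercivity.** Define
$$
\|p\|_*^2=\|p\|^2+\|Pp\|^2/t+\|S^{-1}Ap\|^2 .
$$
On $\mathbb Q_K$ the vector $u$ is small, so (16) gives $p^T\nabla^2\ell(x,z)p\ge c\|Pp\|^2-C\|A_Bp\|^2$. Moreover $\|A_Bp\|^2/t\le Ct\|S^{-1}Ap\|^2$ and $y_i/(\mu s_i)\ge\beta_2/s_i^2$. With (14), these bounds give
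$$
p^T\mathcal Mp/\mu\ge c\big(\|Pp\|^2/t+\|S^{-1}Ap\|^2\big)-C\|p\|^2 .
$$
In particular $\delta_{\min}=O(\mu)$. The definition of $\delta_{\min}$ also gives $\mathcal M+\delta_{\min}I\succeq(\mu/2)I$. A convex combination of the two lower bounds shows that
$$
p^T(\mathcal M+\delta_{\min}I)p\ge c\mu\|p\|_*^2 . \tag{21}
$$

### A.2 Proof of Lemma 1

We compare the iterate with a strictly complementary solution, following [5, 6]. Along the subsequence, $u\to0$, $s_B\to0$, and $s_N$ is bounded away from zero. We have $r=O(\mu)$, by (6b) if $\bar\mu>0$ and by (6a) if $\bar\mu=0$. Thus (14) gives $\nabla\ell(x,z)=O(t)$. Also $s_iz_i\in[\beta_2t,t/\beta_2]$ for $i\in B$.

Taylor expansion about $\bar x+u$ gives
$$
\ell(\bar x,z)-\ell(x,z)=-\nabla\ell(x,z)^Tu+\tfrac12u^TH(z)u+O\big((1+\|z\|)\|u\|^3\big).
$$
The left side equals $-\chi(f(x)-f(\bar x))-z^T(tw_B-s_B)$. Adding (18) cancels the objective and leaves
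$$
t\,w_B^Tz+\bar z^Ts_B+\tfrac12u^T\big(H(\bar z)+H(z)\big)u\le Ct+C(1+\|z\|)\|u\|^3. \tag{22}
$$
We claim that $\|z\|+(\|s_B\|+\|u\|^2)/t$ is bounded. Suppose instead that it tends to infinity along a further subsequence.

*Case $\bar\mu=0$.* Here $z=y_B$ is bounded, so we may assume $z\to z^*\ge0$ with $g(z^*)=0$. Then $(\bar z+z^*)/2\in\Lambda$, so (16) applies to $(\bar z+z)/2$. Absorbing terms in (22), as in the derivation of (19), gives $\|s_B\|+\|u\|^2\le Ct$. This is a contradiction.

*Case $\bar\mu>0$.* By (19), $\|s_B\|+\|u\|^2\le Ct$. So $\|z\|\to\infty$, and we may assume $z/\|z\|\to z^*\ge0$ with $\bar A^Tz^*=0$. For every $\nu>0$ we have $z^*+\nu\bar z\in\Lambda$, so $H(z^*)$ is positive semidefinite on $\ker\bar A$. Since $\bar Au=O(t)$ and $\|u\|^2=O(t)$, it follows that $u^TH(z)u\ge-o(t\|z\|)$.

Dividing (22) by $t\|z\|$ now gives $w_B^Tz^*\le0$. So $z^*$ is supported on indices with $w_i=0$, and the function $(z^*)^Ta_B$ is convex. Its value and gradient vanish at $\bar x$, so it is nonnegative everywhere. But at $x^0$ it equals $-(z^*)^Ts_B^0<0$. This contradiction proves the claim.

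The claim and $s_i\ge\beta_2t/z_i$ give the first three conditions of (10). By (15), $g(z)=O(\sqrt t)$, which gives the fourth. The lemma now follows from (20). ∎

### A.3 Proof of Lemma 2

**The direction.** Let $\delta=\delta_{\min}$, $\tau=t/\mu$ and $\hat y=y+d_y$. For $\gamma=0$, system (3) reads
$$
(\nabla^2\mathcal L_\mu+\delta I)d_x+A^T\hat y=-\nabla f,\qquad Ad_x+d_s=-\mu w,\qquad Y^{-1}\hat y+S^{-1}d_s=0 .
$$
Let $z^*$ be the projection of $z$ onto the affine set $\{g=0\}$. Then $\|z-z^*\|\le C\|g(z)\|=O(t)$. Ordering the indices as $(B,N)$, define
$$
p=\tau d_x+u,\qquad v=\tau d_s+(s_B,0),\qquad q=\tau\hat y-(z^*/\tau,0).
$$
These vectors satisfy
$$
(\nabla^2\mathcal L_\mu+\delta I)p+A^Tq=\mu b_1,\qquad S^{-1}(Ap+v)=b_2,\qquad Y^{-1}q+S^{-1}v=b_3, \tag{23}
$$
where each $b_i$ is $O(t)$, for the following reasons.

- By (14) and $\tau/\mu=\chi/t+O(t)$, we have $b_1=t^{-1}\big(\nabla^2\ell(x,z)u-\nabla\ell(x,z^*)\big)+O(t)$. Both terms in the bracket equal $H(z^*)u+O(t^2)$.
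- We have $Sb_2=Au-tw+(s_B,0)$. This is $O(t^2)$ on $B$ by (15), and $O(t)$ on $N$.
- The entries of $b_3$ are $1-z_i^*/z_i$ on $B$ and zero on $N$.

Eliminating $v$ and $q$ gives $(\mathcal M+\delta I)p=\mu b_1+A^TY(b_2-b_3)$. The inner product of the right side with $p$ is at most $C\mu t\|p\|_*$. So (21) and (23) yield
$$
\|p\|_*+\|S^{-1}v\|+\|Y^{-1}q\|=O(t).
$$
We need a sharper bound on $Pp$. Put $\xi=\tau q_B=O(t)$. Multiplying the first equation of (23) by $\tau$ and using (14) gives $\nabla^2\ell(x,z)p+A_B^T\xi=O(t^2)$. Also $A_Bp=O(t^2)$. Since $u=O(t)$, both estimates persist with $H(z)$ and $\bar A$ in place of $\nabla^2\ell(x,z)$ and $A_B$. By (17), $Pp=O(t^2)$.

**Trial points.** Write $\alpha_P=(1-\omega)\tau$ with $\omega\in(0,1]$, so that $t^+=\omega t$. Then $x^+-x=(1-\omega)(p-u)=O(t)$, and hence $s^+=s+\alpha_Pd_s+O(t^2)$. We obtain $u^+=\omega u+O(t^2)$ and
$$
\begin{aligned}
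s_i^+/s_i&=\omega+O(t), & y_i^+/y_i&=(1-\alpha_D+\alpha_D/\tau)(1+O(t)) &&(i\in B),\\
s_i^+/s_i&=1+O(t), & y_i^+/y_i&=1-\alpha_D+O(\alpha_D\mu) &&(i\in N).
\end{aligned} \tag{24}
$$
Try $\omega=Mt$, where $M\ge1$ is a large constant.

- If $\bar\mu>0$, take $\alpha_D=\tau/\omega=1/(M\mu)$. Here $\mu^+/\mu=1+O(t)$.
- If $\bar\mu=0$, take $\alpha_D=1-\omega$. Here $\tau=1$ and $\mu^+/\mu=\omega$.

In both cases, (24) shows that every ratio $s_iy_i/\mu$ is multiplied by $1+O(1/M+Mt)$. Fix $M$ large and then take $t$ small. By (6c) and $\beta_3>\beta_2$, the trial point satisfies (2). It also respects the cap on $\alpha_P$.

Next we check (7). If $\bar\mu=0$, then $\alpha_P\ge1/2\ge\theta$. If $\bar\mu>0$, then (18) gives
$$
\min_{i:w_i>0}\frac{s_i}{w_i}\le\frac{\bar z^Ts_B}{\bar z^Tw_B}=t+O(t^2),
$$
so $\theta\le\frac\tau2(1+O(t))<\alpha_P$. The step with $\delta_{\min}$ is therefore accepted.

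**The accepted point.** The algorithm maximizes $\alpha_P$, and $\mu^+>\bar\mu$. So the actual step has $0<\omega\le Mt$. By (24), the quantities $t^+$, $s_B^+$ and $u^+$ are $O(t^2)$, and $s_N^+$ is bounded away from zero.

We have $\tau\mu^+/\mu\ge ct$. This is clear if $\bar\mu>0$, and if $\bar\mu=0$ it holds because the cap gives $\omega\ge t$. For $i\in B$, (24) gives $y_i^+\le Cy_i/\tau$, and so
$$
s_i^+\ge\beta_2\mu^+/y_i^+\ge c\,\tau(\mu^+/\mu)s_i\ge ct^2 .
$$
The bound $t^+\ge ct^2$ follows from (19) if $\bar\mu>0$, and from the cap if $\bar\mu=0$.

Finally, (24) gives $z^+=\nu(z+O(t))$ with the scalar $\nu=\frac{t^+}{\mu^+\tau}(1-\alpha_D+\alpha_D/\tau)$. If $\bar\mu=0$, then $\nu=1$. If $\bar\mu>0$, then $\nu=O(1)$ and $g$ is linear. In either case $\|g(z^+)\|\le Ct\le(t^+)^{1/3}$. ∎

### A.4 Proof of Lemma 3

Both $\mu$ and $t$ are fixed during stabilization steps.

**The merit function.** Define
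$$
\Phi=\frac{\phi_\mu-\chi f(\bar x)}{\mu}+|B|\log t=\chi\frac{f(x)-f(\bar x)}{t}-\sum_{i\in B}\log\frac{s_i}t-\sum_{i\in N}\log s_i+O(1).
$$
At the first iterate $u=O(t)$, so $\Phi\le C_0$ for some constant $C_0$. By (8), $\Phi$ never increases. At any iterate with $\|u\|\le\rho$, (19) gives
$$
\Phi\ge c\,\frac{\|s_B\|+\|u\|^2}{t}-\sum_{i\in B}\log\frac{s_i}t-\sum_{i\in N}\log s_i-C .
$$
The slacks are bounded above on the run. So at such an iterate $\Phi\ge-C$, and $\Phi\le C_0$ implies the first three conditions of (10) with a constant $K'\ge K$ that does not depend on $t$.

**The direction.** Consider a step from an iterate in $\mathbb Q_{K'}$. Put
$$
\lambda=\big(-\nabla\psi_\mu(x)^Td_x/\mu\big)^{1/2},\qquad\eta=\lambda+\zeta .
$$
We have $\nabla\psi_\mu/\mu=\nabla f/\mu-\beta_1A^Te+A^TS^{-1}e$. If $\bar\mu>0$, then $\nabla f/\mu=O(1)$. If $\bar\mu=0$, then $\nabla f=\nabla\ell(x,\bar z)-A_B^T\bar z$, where $\nabla\ell(x,\bar z)$ lies in $V^\perp$ and is $O(\sqrt t)$. In both cases $|\nabla\psi_\mu^Tp|\le C\mu\|p\|_*$ for all $p$. Hence (21) and (3) give
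$$
\|d_x\|_*\le C\lambda,\qquad \eta\le C,\qquad \|S^{-1}d_s\|\le C\lambda,\qquad\|Y^{-1}d_y\|\le C\eta .
$$
Let $\hat z=(t/\mu)(y+d_y)_B=O(1)$. Multiplying the first equation of (3) by $t/\mu$ gives $\nabla^2\ell(x,z)d_x+\nabla\ell(x,\hat z)=O(t)$. So $H(z)d_x+g(\hat z)$ is $O(t+\|u\|)$, and so is $\bar Ad_x$. By (17),
$$
\|Pd_x\|+\|g(\hat z)\|\le C(t+\|u\|)\le C\sqrt t . \tag{25}
$$
It follows that $\|u^+\|\le\rho$. Since $z^+$ is a convex combination of $z$ and $\hat z$, also $\|g(z^+)\|\le t^{1/3}$. By induction, all iterates of the phase lie in $\mathbb Q_{K'}$.

**The step size.** The bound $\|d_x\|_*\le C\lambda$ shows that the $k$th derivatives along $d_x$ of $a_i(\cdot)/s_i$ and of $f/\mu$ are $O(\lambda^k)$ on the step, for $k=2,3$. The matrix $\nabla^2\psi_\mu$ is $\mathcal M$ with $y$ replaced by $\mu S^{-1}e$. Therefore $d_x^T(\nabla^2\psi_\mu-\mathcal M)d_x=O(\mu\zeta\lambda^2)$. For $\alpha\in[0,1]$ with $\alpha\eta$ small, $s^+$ and $y^+$ are positive, and Taylor's theorem gives
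$$
\frac{\psi_\mu(x^+)-\psi_\mu(x)}\mu\le-\alpha\lambda^2+\frac{\alpha^2}2\Big(\lambda^2-\frac\delta\mu\|d_x\|^2\Big)+C\alpha^2\eta\lambda^2,
$$
$$
\frac{s_i^+y_i^+}\mu=(1-\alpha)\frac{s_iy_i}\mu+\alpha\big(1+O(\alpha\eta\lambda)\big). \tag{26}
$$
By (26), the trial point satisfies (2) when $\alpha\eta$ is small. By convexity of $\|\cdot\|_\infty^3$, (26) also gives $(\zeta^+)^3\le(1-\alpha)\zeta^3+C\alpha(\alpha\eta\lambda)^3$. Adding the two bounds,
$$
\Phi^+-\Phi\le-\alpha\Big(\big(\tfrac12-C\alpha\eta\big)\lambda^2+\frac{\alpha\delta}{2\mu}\|d_x\|^2+\zeta^3\Big).
$$
Since $\beta_4<1$, there is $c_0>0$ such that (2) and (8) hold whenever $\alpha\eta\le c_0$. So the accepted $\alpha$ is bounded away from zero, and it equals one if $\eta\le c_0$. By (8), each step reduces $\Phi$ by at least $c\eta^3$. Summing over the phase,
$$
\textstyle\sum\eta^3\le C. \tag{27}
$$

**The dual residual.** Let $U=1+\|u\|/t$. After a unit step, (3) gives
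$$
r^+=\nabla\mathcal L_\mu(x^+,y^+)-\nabla\mathcal L_\mu(x,y^+)-\nabla^2\mathcal L_\mu(x,y)d_x-\delta d_x .
$$
Using (14), (25) and $\|\hat z-z\|\le C\eta$, we get
$$
\frac{\|r^+\|}{\mu}\le C\,\frac{\|Pd_x\|^2+\|\hat z-z\|\,\|Pd_x\|}{t}+C\|d_x\|\le C\eta U. \tag{28}
$$
There is thus a constant $C_1\ge1$ with two properties. Every step has $U^+\le C_1U$, by (25). Every step with $\eta\le c_0$ has $U^+\le C_1(1+\eta U)$, by (20) and (28).

By (27), only boundedly many steps have $\eta>\min\{c_0,1/(2C_1)\}$. All other steps have $U^+\le\max\{2C_1,U\}$. Initially $U\le1+K$, so $U\le C$ throughout the phase.

By (26) and (28), there is now $c_1\in(0,c_0]$ such that a step with $\eta\le c_1$ yields $\|r^+\|_1\le\beta_2\mu$ and $\zeta^+\le1-\beta_3$. These two inequalities imply (6). By (27), such a step occurs within the first $C/c_1^3+1$ steps, unless the phase has already ended. Enlarging $K'$ completes the proof. ∎

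The same argument applies to any phase of a bounded run if we take $B=\emptyset$, $\chi=0$ and $P=0$, and let the constants depend on $\mu$. This recovers the finiteness statement quoted from [8].

### A.5 Proof of Proposition 1

For a nonempty $J$, let $\Sigma_J$ be the set of pairs $(\xi,z)$ with $\xi\in V_J^\perp$, $z>0$ and $e^Tz=1$ that satisfy (12) with $\xi$ in place of $\bar x$. By Finsler's lemma, $\Sigma_J$ is open in the zero set of the map $F(\xi,z)=\nabla a_J(\xi)^Tz\in V_J^\perp$.

The derivative of $F$ is onto at each point of $\Sigma_J$. To see this, let $d\in V_J^\perp$ be orthogonal to its range. Then $\sum_iz_i\nabla^2a_i(\xi)d=0$, and $\nabla a_J(\xi)d$ is a multiple of $e$. Multiplying by $z^T$ shows that the multiple is zero, and then (12) forces $d=0$. So $\Sigma_J$ is a smooth manifold of dimension $|J|-1$.

For an index set $I$ disjoint from $J$, define
$$
G:\Sigma_J\times(0,\infty)\times V_J\to\mathbb R^{J\cup I},\qquad G(\xi,z,\nu,v)=a_{J\cup I}(\xi+v)/\nu .
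$$
Let $E$ be the set of $w$ such that $w_{J\cup I}$ is a critical value of $G$ for some pair $(J,I)$. By Sard's theorem, $E$ has measure zero.

Now let $w\notin E$, and let $\bar x$, $J$ and $z$ be as in the statement, with $e^Tz=1$. Take $I=B\setminus J$ and write $\bar x=\xi+v$. Then $G(\xi,z,\bar\mu,v)=w_B$, so the derivative of $G$ is onto at this point. The block $G_J$ does not depend on $v$. Its derivative in $(\xi,z,\nu)$ is square and onto, hence invertible. It follows that $\nabla a_I(\bar x)$ maps $V_J$ onto $\mathbb R^I$.

Project the relation $A_B^Ty_B=O(1)$ from (9) onto $V_J$. The terms indexed by $J$ vanish, and surjectivity then gives $y_I=O(1)$. By (9), this is possible only if $I=\emptyset$.

Finally, let $z'\in\Lambda$ with $e^Tz'=1$. The tangent vector $(0,z'-z,0)$ lies in the kernel of the invertible block, so $z'=z$. Thus $\Lambda$ is the ray through $z$, and $\bar x$ is regular. ∎

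## B Proofs for Section 4

### B.1 Proof of Proposition 3

Every run is bounded, and $\bar\mu\ge1$. At a limit point, (9) gives a nonzero $z\ge0$, supported on the active constraints, with $2\bar xz_1=z_2$. If $z_2>0$, then $\bar x>0$ and $\bar\mu=1-\bar x<1$, which is impossible. So $\bar x=0$ and $\bar\mu=1$. Hence $s_1=t-x^2$ and $s_2=t+x$.

Along the aggressive iterates, $2xy_1-y_2=O(1)$ and $y_2\to\infty$. So eventually $x>0$, and $2xy_1/y_2\to1$. By (2), $s_1\le Cxs_2$. This gives $t\le Cx^2$ and $s_2/x\to1$.

If $d_x\ge0$, then $x^+\ge x$. If $d_x<0$, then for every $\delta\ge0$, system (3) gives
$$
-\frac{d_{s,1}}{s_1}=\frac{y_2}{2xy_1}\cdot\frac{\mu-d_x}{s_2}+\frac{2(y_1-\beta_1\mu)+\delta}{2y_1}\cdot\frac{|d_x|}x\ge(2-o(1))\frac{|d_x|}x .
$$
Convexity gives $s_1+\alpha_Pd_{s,1}>0$, so eventually $x^+\ge x/3$. In both cases $t^+>(x^+)^2\ge ct$. ∎

### B.2 Proof of Theorem 2

Put $t=\mu-1$, so that $s_1=t-h$, $s_2=t+h$ and $|h|<t$. Until the last step of the proof, constants depend only on $\beta_1,\dots,\beta_4$.

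**The iteration in closed form.** Suppose $0\le x_1\le1/2$ and the two multipliers have a common value, which we denote by $y$. By (2), $ty/\mu\in[\beta_2,1/\beta_2]$ and $ct\le s_i\le2t$. The constraint gradients cancel in the Lagrangian, so $r=(2x_1,0)$. Hence (6a) and (6b) hold, and $\Gamma_{\rm inf}=t$.

For small $t$,
$$
p^T\mathcal Mp\ge2p_1^2+2(\nabla h^Tp)^2\ge\tfrac23\|p\|^2\ge\tfrac\mu2\|p\|^2,
$$
so $\delta_{\min}=0$. With $\delta=0$, the first equation of (3) gives $d_{y,1}=d_{y,2}$ and $d_{x,1}=-x_1$. Let $\hat y=y+d_{y,1}$. The sum and difference of the two complementarity equations give
$$
\hat y=\frac\mu t\big(\gamma+(1-\gamma)y\big),\qquad \nabla h^Td_x=-h\,\frac{\hat y}y .
$$
Therefore
$$
x_1^+=(1-\alpha_P)x_1,\qquad h^+=\Big(1-\alpha_P\frac{\hat y}y\Big)h-\alpha_P^2x_1^2,\qquad y^+=(1-\alpha_D)y+\alpha_D\hat y. \tag{29}
$$
In particular, both suppositions are preserved.

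**Aggressive steps.** Write $\alpha_P=(1-\omega)t/\mu$. Then $t^+=\omega t$, so $\omega>0$. By (29), $h^+=\omega h-\alpha_P^2x_1^2$ and $s_i^+/s_i=\omega+O(t)$.

As in Appendix A.3, the choice $\omega=Mt$, $\alpha_D=1/(M\mu)$ satisfies (2) for a large constant $M$. It has $\alpha_P>t/(2\mu)\ge\theta$, so $\delta=0$ is accepted. Also $t^+\ge\beta_2/y^+$ and $y^+\le\mu y/t\le C/t^2$. The actual step thus satisfies
$$
ct^2\le t^+\le Mt^2,\qquad x_1^+\ge x_1/2. \tag{30}
$$
Suppose $h\le0$. Then $h^+\le0$, so $s_2^+\le s_1^+$. We claim that $s_2^+y^+/\mu^+=\beta_2$. Note that $\alpha_D>0$, because $y^+\ge\beta_2/t^+>y$. If the claim failed, a slightly smaller $\alpha_D$ would put both ratios in the open interval $(\beta_2,1/\beta_2)$. We could then increase $\alpha_P$, contradicting its maximality.

**Stabilization phases.** Consider a phase that starts with $x_1=\xi>0$, $h\le0$ and $s_2y/\mu=\beta_2$. All sums below run over its steps. The phase is finite because the run is bounded.

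Each step starts at a point that violates (6c), so $\zeta\ge1-\beta_3$. The quantity $\phi_\mu/\mu+2\log t$ is bounded above and below. Hence (8) gives $\sum\alpha\le C_0$ for some constant $C_0$. Since $\hat y/y\le1/\beta_2$, summing the formula for $h^+$ in (29) gives
$$
\textstyle\sum\alpha^2x_1^2\le2t+C_0t/\beta_2=:C_1t. \tag{31}
$$
Let $\kappa=\exp(-2C_0)$, and suppose that
$$
\sqrt{C_1t}\le\beta_2\kappa\xi/2. \tag{32}
$$
While $x_1\ge\kappa\xi$, (31) and (32) give $\alpha\le\beta_2/2$, and hence $1-\alpha\ge\exp(-2\alpha)$. By induction, $x_1\ge\kappa\xi$ throughout the phase. Also $\alpha\hat y/y\le1/2$, so $h$ stays nonpositive.

By (29), $s_2^+\le s_2+\alpha t/\beta_2$ and $y^+\le y+\alpha\mu/t$. So one step increases $s_2y/\mu$ by at most $C\alpha$. This ratio must rise from $\beta_2$ to at least $\beta_3$ before the phase ends, so $\sum\alpha\ge c$. By the Cauchy–Schwarz inequality and (31), the number of steps in the phase is at least
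$$
\frac{(\sum\alpha)^2}{\sum\alpha^2}\ge\frac{c\,\xi^2}{t}. \tag{33}
$$

**Counting.** The starting point is aggressive and has $h=0$. Let phase $j\ge1$ be the phase that follows the $j$th aggressive step. By (30), $t_j\le(Mt_0)^{2^j}/M$. If (32) held in all earlier phases, then phase $j$ starts with $\xi\ge\frac12(\kappa/2)^j$. For small enough $t_0$, induction therefore gives (32) in every phase.

Given a small $\epsilon$, let $j$ be the last index with $t_j>\epsilon$. Since $\Gamma_{\rm inf}=t$, phase $j$ must be completed before (5) holds. We have $j\le\log_2\log(1/\epsilon)+C$. By (30), $ct_j^2\le t_{j+1}\le\epsilon$. So (33) shows that this phase alone contains at least
$$
\frac{c\,(\kappa/2)^{2j}}{t_j}\ge\frac{c}{\sqrt\epsilon\,\log^C(1/\epsilon)}
$$
steps. Taking $\epsilon=t_j/2$ in the same estimate gives the second bound. ∎
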